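# The Price of Certifying Look-Ahead-Freedom: Linear Pipelines and the Matrix Multiplication Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A static checker for look-ahead bias that treats value operations as opaque must reject a pipeline that reads future data and then cancels it. We ask what it costs to rewrite such a false positive into an equivalent pipeline that the checker accepts. We work with exact real values, a finite horizon and fixed availability stamps. A rewrite may use arbitrary semialgebraic operations, and its *volume* is the number of scalars those operations read and write.

Consider clean pipelines that use $s$ additions, subtractions, multiplications and constants, and whose decisions are linear in the data stream, with weights supplied in advance. We prove that the worst-case volume of the best accepted rewrite is $s^{3/\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. The main work is the upper bound, which extracts a fast matrix multiplication algorithm from any such pipeline that is expensive to certify. Allowing comparisons changes the answer to $\Theta(s^{3/2})$, and dropping linearity as well changes it to $\Theta(s^2)$. Hence $\omega=2$ exactly when comparisons leave the exponent for linear pipelines unchanged.

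## 1 Introduction

A backtest has all its data at once, and fast algorithms exploit this. Suppose that a fitted matrix $G$ is applied to each day's vector of observations. The result for Monday depends only on Monday's data. If the days are stacked and multiplied by Strassen's algorithm, however, Monday's result is assembled from products that contain Tuesday's observations. Those observations cancel exactly, but a path in the dataflow graph still leads from the future to the decision.

Fonseca [9] formalises look-ahead-freedom as temporal non-interference and gives a type-and-effect checker for it. The checker does not inspect value operations, so it rejects this pipeline. Algebraic cancellation is the class FP1 in his account of its false positives. That account says which programs are rejected. It leaves open whether anything is lost by rejecting them, since each might have an equally cheap accepted equivalent.

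Some accepted equivalent always exists. One can replay the pipeline at every epoch with the future replaced by zeros, which turns $s$ operations into $O(s^2)$. We ask for the cost of the *best* rewrite. Since the checker sees only how operations are wired together, we charge for that wiring: the volume of a pipeline is the number of scalars entering and leaving its operations.

The worst-case answers are below. The given pipeline is look-ahead-free and has $s$ operations, each with at most two scalar arguments and one result.

| Operations of the given pipeline | Decisions linear in the stream | Arbitrary decisions |
|---|---|---|
| $+,-,\times$ and constants | $s^{3/\omega+o(1)}$ | $s^{2+o(1)}$ |
| Semialgebraic, including comparisons | $\Theta(s^{3/2})$ | $\Theta(s^2)$ |

The upper left entry is the main result. The stacked product above gives its lower bound. The upper bound says that no other way of cancelling the future, within that class, forces a larger exponent.

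**Contributions.** All results concern the real-valued, finite-horizon model of Section 3.

- We characterise the least accepted volume of each look-ahead-free map, up to a logarithmic factor and input–output terms, by how much of the past each time interval needs (Theorem 1).
- We prove the exponent $3/\omega$ for linear arithmetic pipelines (Theorem 2). It rests on an inequality for tensors whose blocks share one argument (Theorem 3).
- We determine the exponent for the same class when the horizon $n$ is also prescribed and $n\le s\le n^2$. The answer is given by rectangular matrix multiplication (Theorem 4).
- We prove the other three entries (Theorem 5). For fixed weights we also bound the number of arithmetic operations in a rewrite, with matching exponents when $n^{1.52}\le s\le n^2$ (Proposition 2).

The recent bound $\omega\le 9/4$ [17] places the main exponent between $4/3$ and $3/2$. Every improvement in matrix multiplication raises the known price of certification, and every improved lower bound on that exponent gives faster matrix multiplication.

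## 2 Background and Related Work

The question comes from information-flow enforcement. The lower bounds come from on-line computation, and the upper bound uses recent work on tensors.

### 2.1 Look-Ahead Checking and Transparent Enforcement

We take the property and the acceptance rule from [9]. Kim et al. [13] audit the same property dynamically in sequence models. Replaying a pipeline at every epoch is the temporal form of secure multi-execution, due to Devriese and Piessens [6]. Algehed and Flanagan [1] prove that black-box transparent enforcement takes time exponential in the number of principals. Our policy is a single chain, and our lower bounds apply to every equivalent accepted program, however it is found.

### 2.2 On-Line and Batch Computation

It is well known that batching speeds up repeated matrix–vector products and polynomial evaluations. The on-line matrix–vector conjecture [12] asserts such a gap for Boolean products on a random-access machine.

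Our lower bounds count the information that enters a time interval. This is the overlap or information-transfer argument [18, 19], in an algebraic form close to that of Frandsen, Hansen and Miltersen [10]. Passing summaries down a hierarchy of intervals is in the spirit of Pippenger and Fischer's oblivious simulation [20]. Proposition 2 uses the classical transcendence-degree argument [5, Ch. 5].

### 2.3 Tensors That Share an Argument

The proof of $\omega\le9/4$ introduced a way to separate tensor blocks that share one argument [17, Proposition 3.1]. It has been refined and developed by Lü [16], by Doğan, Lysikov, Sakabe and Walter [7], and by Li [14]. Lemma 3 below is the construction of [17], with a proof included for completeness. When the blocks are already full matrix–vector products, our tensor inequality follows from it by standard arguments.

To handle arbitrary blocks we use the Borel fixed-point argument familiar from generic initial ideals. Related statements are the max-rank inequality of Briët et al. [4] and, in an approximate quantum setting, entanglement combing [23]. Lemma 5 uses Strassen's truncated-series technique [21].

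### 2.4 The Remaining Question

Earlier work supplies particular problems that are cheaper in a batch than on-line. To our knowledge, it does not determine the largest such gap over all linear arithmetic pipelines. Our main contribution is the converse that does so, for volume. The lower-bound examples use familiar arguments.

## 3 A Costed Pipeline Calculus

We use a finite-horizon, real-valued instance of the calculus of [9], with constant stamps and with series operators unrolled.

### 3.1 Pipelines and Acceptance

The inputs are *weights* $\theta\in\mathbb R^r$, available at epoch $0$, and a *stream* $x\in\mathbb R^n$, where $x_t$ is available at epoch $t$.

**Definition 1 (Pipeline).** A pipeline is a finite sequence of operations. Each operation has argument ports and result ports, carrying one real number each, and applies a total semialgebraic map. Each argument port is wired to an input or to a result port of an earlier operation. The decisions $y_1,\dots,y_n$ are $n$ distinct result ports. The pipeline denotes the map $f(\theta,x)=y$.

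The *size* of a pipeline is its number of operations, and its *volume* is its number of ports.

A map is semialgebraic if its graph is a finite Boolean combination of polynomial inequalities. This permits comparisons, sorting and solving polynomial systems, but prevents packing many independent reals into one.

**Definition 2 (Acceptance).** The *effect* of an input is its epoch. The effect of an operation, and of each of its results, is the largest effect among its arguments, or $0$ if it has none. A pipeline is *accepted* if each $y_t$ has effect at most $t$.

These are the rules T-Base, T-Op and T-Decide of [9]. A map $f$ is *look-ahead-free* if each $y_t$ is a function of $(\theta,x_1,\dots,x_t)$. Accepted pipelines denote look-ahead-free maps.

A rejected pipeline has a path from some $x_j$ to some $y_t$ with $j>t$. Interpreting the operations on this path as projections produces a leak, as in [9, Proposition 2]. Our lower bounds therefore apply to every sound checker that sees only the wiring and the stamps.

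### 3.2 Certified Volume

**Definition 3.** The *certified volume* $\operatorname{vol}(f)$ of a semialgebraic look-ahead-free map $f$ is the least volume of an accepted pipeline denoting $f$.

A pipeline is *scalar* if every operation has at most two arguments and exactly one result. It is *arithmetic* if, in addition, every operation is $+$, $-$, $\times$ or a real constant. A scalar pipeline of size $s$ has volume at most $3s$, so lower bounds on certified volume also bound the size of scalar rewrites. After discarding unread weights, a scalar pipeline satisfies
$$n\le s,\qquad r\le 2s. \tag{1}$$

We call $f$ *linear* if $f(\theta,x)=A(\theta)x$. The dependence on $\theta$ may be nonlinear, and so may the intermediate values of a pipeline for $f$. A linear map is look-ahead-free exactly when every $A(\theta)$ is lower triangular.

We use four standard facts [2, 8].

- **(S1)** A semialgebraic map does not increase the dimension of a semialgebraic set.
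- **(S2)** A semialgebraic map has a semialgebraic right inverse on its image.
- **(S3)** A semialgebraic set of dimension $d$ injects semialgebraically into $\mathbb R^{d+1}$. One decomposes it into cells and records the cell number and at most $d$ coordinates.
- **(S4)** The image of a polynomial map on $\mathbb R^r$ has dimension equal to the maximum rank of its differential.

Partial semialgebraic maps are extended by zero where necessary.

## 4 Certified Volume and Interval Width

Let $f$ be semialgebraic and look-ahead-free, and let $I=(t_0,t_1]$ be an interval of epochs. Its *past* is $p=(\theta,x_1,\dots,x_{t_0})$. Write $f_I(p,x_I)$ for the decisions in $I$.

**Definition 4 (Width).** The width $w_I$ is the least $w$ for which there are semialgebraic maps $\sigma_I$, with values in $\mathbb R^w$, and $\rho_I$ such that
$$f_I(p,x_I)=\rho_I(\sigma_I(p),x_I)$$
for all $p$ and $x_I$. Let $W(f)$ be the maximum of $\sum_I w_I$ over families of pairwise disjoint intervals.

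Let $\mathcal D$ be the tree obtained from $(0,n]$ by repeatedly halving intervals, as evenly as possible, down to single epochs.

**Theorem 1 (Width characterisation).** *Every semialgebraic look-ahead-free map satisfies*
$$W(f)\le \operatorname{vol}(f)\le O\Big(r+\sum_{I\in\mathcal D}(w_I+|I|)\Big)\le O\big(r+(W(f)+n)\log 2n\big).$$

### 4.1 Counting and Passing Summaries

*Proof of Theorem 1.* **Lower bound.** Fix an accepted pipeline for $f$ and an interval $I=(t_0,t_1]$. Call a port *inherited by $I$* in either of two cases:

- it is an argument port of an operation with effect in $I$, and is wired to a source with effect at most $t_0$;
- it is a decision $y_t$ with $t\in I$, and has effect at most $t_0$.

The values at these ports form a semialgebraic function of the past. Operations with effect in $I$ read only inherited values, $x_I$ and one another's results. By acceptance, every decision in $I$ is either inherited or a result of such an operation. Thus $I$ inherits at least $w_I$ ports. Disjoint intervals inherit disjoint sets of ports, so the volume is at least $W(f)$.

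**Upper bound.** For each $I=(t_0,t_1]\in\mathcal D$, fix optimal maps $\sigma_I,\rho_I$ and, by (S2), a right inverse $c_I$ of $\sigma_I$. We compute a vector $u_I$ with effect at most $t_0$ such that
$$u_I\in\operatorname{im}\sigma_I,\qquad \rho_I(u_I,\cdot)=f_I(p,\cdot), \tag{2}$$
where $p$ is the actual past. At the root, take $u_I=\sigma_I(\theta)$.

For a child $J=(t_2,t_3]$ of $I$, use a single operation to compute
$$u_J=\sigma_J\big(c_I(u_I),\,x_{(t_0,t_2]}\big).$$
Its effect is at most $t_2$, and it has at most $w_I+|I|+w_J$ ports.

To verify (2) for $J$, put $\hat p=c_I(u_I)$. Since $\sigma_I(\hat p)=u_I$, we have $f_I(\hat p,\cdot)=f_I(p,\cdot)$. Fix the inputs in $(t_0,t_2]$ and keep only the decisions in $J$. This gives
$$f_J\big((\hat p,x_{(t_0,t_2]}),\cdot\big)=f_J\big((p,x_{(t_0,t_2]}),\cdot\big).$$
The left side is $\rho_J(u_J,\cdot)$, as required.

At a leaf $I=\{t\}$, emit $y_t=\rho_I(u_I,x_t)$, which has effect $t$. Summing the ports gives the second inequality. The third holds because $\mathcal D$ has $O(\log 2n)$ levels, each consisting of disjoint intervals. ∎

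### 4.2 The Width of a Linear Map

For linear $f$, let $A_I(\theta)$ be the diagonal block of $A(\theta)$ on $I\times I$, and put
$$d_I=\dim\{A_I(\theta):\theta\in\mathbb R^r\}.$$

**Lemma 1.** *If $f$ is linear, semialgebraic and look-ahead-free, then $d_I\le w_I\le d_I+|I|+1$.*

*Proof.* Set the earlier stream values to zero. The columns of $A_I(\theta)$ are then the vectors $\rho_I(\sigma_I(\theta,0),e_i)$, so (S1) gives $d_I\le w_I$.

Conversely, $f_I(p,x_I)=f_I(p,0)+A_I(\theta)x_I$. A summary can record $f_I(p,0)$ in $|I|$ numbers and, by (S3), $A_I(\theta)$ in $d_I+1$ numbers. ∎

The *stacked product* $B_{m,k}$ has weights $G\in\mathbb R^{m\times m}$ and $k$ periods of $2m$ epochs. The first $m$ stream values of period $j$ form a vector $v_j$. The first $m$ decisions of that period are zero, and the last $m$ are $Gv_j$. This map is linear and look-ahead-free.

**Lemma 2.** *We have $\operatorname{vol}(B_{m,k})\ge km^2$. An arithmetic pipeline computes $B_{m,k}$ using one product of an $m\times m$ matrix by an $m\times k$ matrix and $O(mk)$ further operations.*

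*Proof.* Each period has $d_I=m^2$, so Lemma 1 and Theorem 1 give the bound. The pipeline computes $G[v_1\ \cdots\ v_k]$ and emits its entries together with the zeros. ∎

## 5 The Exponent for Linear Arithmetic Pipelines

Let $V(s)$ be the largest certified volume of a linear look-ahead-free map denoted by an arithmetic pipeline of size at most $s$.

**Theorem 2 (Price of certification).**
$$s^{3/\omega-o(1)}\le V(s)\le O(s^{3/\omega}\log s).$$

For the upper bound we must control $\sum_I d_I$. Different intervals may use unrelated functions of the weights, and none need contain a full matrix–vector product. The following inequality handles both difficulties.

A *tensor* is a complex trilinear form. For a tensor $S$, let $d(S)$ be the dimension of the space of bilinear forms $S(\eta,\cdot,\cdot)$ as $\eta$ varies. A *shared sum* is a tensor
$$T(\eta,x,z)=\sum_j T_j(\eta,x_j,z_j),\qquad x_j,z_j\in\mathbb C^{m_j},$$
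in which the blocks have separate variables $x_j,z_j$ and a common first argument $\eta$.

**Theorem 3 (Shared-sum inequality).** *If a shared sum has border rank at most $q$, then $\sum_j d(T_j)\le q^{3/\omega}$.*

### 5.1 Tensor Conventions

We use the following standard material [5, Chs. 15 and 20]. Write $S\trianglelefteq T$ if $S$ is a limit of tensors obtained from $T$ by linear substitutions in each of its three arguments. This relation is transitive and is preserved by direct sums and tensor products.

Let $\langle q\rangle=\sum_{i\le q}\eta_ix_iz_i$. The border rank $\underline R(T)$ is the least $q$ with $T\trianglelefteq\langle q\rangle$. It is subadditive, submultiplicative and monotone under $\trianglelefteq$. We write $k\odot T$ for the direct sum of $k$ copies of $T$.

The matrix multiplication tensor is
$$\langle a,b,k\rangle=\sum_{i\le a,\ l\le b,\ u\le k}\eta_{il}\,x_{ui}\,z_{ul}.$$
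The asymptotic rank is $\widetilde R(T)=\lim_N\underline R(T^{\otimes N})^{1/N}$. By Bini's theorem and symmetrisation,
$$(abk)^{\omega/3}\le\widetilde R(\langle a,b,k\rangle). \tag{3}$$
The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$. For every $\delta>0$, two real $m\times m$ matrices can be multiplied with $O(m^{\omega+\delta})$ arithmetic operations.

### 5.2 Separating the Blocks

For a tensor $S$, put $S^{[k]}=\sum_{u=1}^k S(\eta,x_u,z_u)$, with fresh variables $x_u,z_u$.

**Lemma 3 (Separation, after [17]).** *If a shared sum $T$ has $k$ blocks, then*
$$\underline R\Big(\bigoplus_{j=1}^k T_j^{[k]}\Big)\le 3k\,\underline R(T).$$

*Proof.* Let $\zeta$ be a primitive $3k$-th root of unity, and let $\varepsilon\ne0$. For $\ell=0,\dots,3k-1$, substitute into $T$
$$\eta\mapsto\sum_{g=1}^k\zeta^{2\ell g}\varepsilon^{g^2}\eta_g,\qquad
x_j\mapsto\sum_{u=1}^k\zeta^{\ell(u-j)}\varepsilon^{ju-j^2}x_{j,u},\qquad
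z_j\mapsto\sum_{v=1}^k\zeta^{-\ell(v+j)}\varepsilon^{-jv}z_{j,v}.$$
The average of these $3k$ tensors has border rank at most $3k\,\underline R(T)$.

A term $T_j(\eta_g,x_{j,u},z_{j,v})$ survives the averaging exactly when $3k$ divides $2(g-j)+u-v$. This integer has absolute value less than $3k$, so it must be zero. The power of $\varepsilon$ on a surviving term is therefore
$$g^2-j^2+j(u-v)=(g-j)^2.$$
As $\varepsilon\to0$, only the terms with $g=j$ and $u=v$ remain. They form the stated direct sum. ∎

### 5.3 Finding a Rectangle in Each Block

**Lemma 4.** *Let the last two arguments of $S$ lie in $\mathbb C^m$, and let $d=d(S)\ge1$. There are $a,b\le m$ with*
$$\langle a,b,1\rangle\trianglelefteq S,\qquad ab\ge \frac d{1+\ln d}.$$

*Proof.* View the forms $S(\eta,\cdot,\cdot)$ as a $d$-dimensional space $U$ of $m\times m$ matrices. The group $\mathrm{GL}_m\times\mathrm{GL}_m$ acts by $Z\mapsto PZQ^{\mathsf T}$. The orbit closure of $U$ in the Grassmannian is a projective variety, and is the same in the Zariski and Euclidean topologies.

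Borel's theorem says that a connected solvable linear algebraic group acting on a nonempty complete variety has a fixed point [3, Theorem 10.4]. Hence the orbit closure contains a space $U'$ fixed by all pairs of invertible upper triangular matrices.

Diagonal pairs act on the matrix units $E_{il}$ with distinct characters. Thus $U'$ is spanned by the $E_{il}$ with $(i,l)$ in some set $\Lambda$ of size $d$. Invariance under elementary upper triangular matrices shows that $\Lambda$ is closed under decreasing either coordinate. It is therefore a Young diagram, with row lengths $\lambda_1\ge\lambda_2\ge\cdots$. Since
$$d=\sum_i\lambda_i\le\Big(\max_i i\lambda_i\Big)\sum_{i\le d}\frac1i,$$
it contains an $a\times b$ rectangle with $ab\ge d/(1+\ln d)$.

Take spaces in the orbit of $U$ that converge to $U'$, and bases of them that converge to its basis of matrix units. Each basis $(Z_{il})$ defines a tensor $\sum_{(i,l)\in\Lambda}\eta_{il}\,x^{\mathsf T}Z_{il}z$, obtainable from $S$ by linear substitutions. These tensors converge to $\sum_{(i,l)\in\Lambda}\eta_{il}x_iz_l$. Setting the variables outside the rectangle to zero leaves $\langle a,b,1\rangle$. ∎

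This lemma substitutes into the first argument, in a different way for each block. That is why the blocks must be separated before it is applied.

### 5.4 Extracting a Matrix Product

**Proposition 1.** *Let $T$ be a shared sum with $\sum_j m_j\le n$, border rank at most $q$, and $D=\sum_jd(T_j)\ge1$. There are positive integers $a,b,k$ such that*
$$k\max(a,b)\le n,\qquad \widetilde R(\langle a,b,k\rangle)\le3q,\qquad D\le8(\log_2 2n)^3\,abk.$$

*Proof.* Put $L=\log_22n$ and discard zero blocks. Apply Lemma 4 to each block, and round its two side lengths down to powers of two, $a_j$ and $b_j$. As $d(T_j)\le n^2$, we have $1+\ln d(T_j)\le2L$. Hence $a_jb_j\ge d(T_j)/(8L)$.

There are at most $L^2$ possible pairs $(a_j,b_j)$. So the blocks with some common pair $(a,b)$ contribute at least $D/L^2$ to $D$. Let $k$ be their number. Then $abk\ge D/(8L^3)$ and $k\max(a,b)\le\sum_jm_j\le n$.

Set the variables $x_j,z_j$ of the other blocks to zero and apply Lemma 3. Write $M=\langle a,b,k\rangle$. Using the same substitutions for every index $u$, the relation $\langle a,b,1\rangle\trianglelefteq T_j$ gives $M\trianglelefteq T_j^{[k]}$. Consequently
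$$k\odot M\trianglelefteq\langle3kq\rangle.$$
It follows that $k\odot M^{\otimes(N+1)}\trianglelefteq 3q\odot(k\odot M^{\otimes N})$. By induction, $\underline R(k\odot M^{\otimes N})\le k(3q)^N$. Taking $N$-th roots gives $\widetilde R(M)\le3q$. ∎

*Proof of Theorem 3.* Put $n=\sum_jm_j$ and $D=\sum_jd(T_j)$. We may assume $D\ge1$. The power $T^{\otimes N}$ is a shared sum with blocks $T_{j_1}\otimes\dots\otimes T_{j_N}$. Block sizes and the quantity $d$ are multiplicative, so their totals are $n^N$ and $D^N$. Its border rank is at most $q^N$. Proposition 1 and (3) give
$$D^N\le8(1+N\log_2n)^3\,(3q^N)^{3/\omega}.$$
Take $N$-th roots and let $N\to\infty$. ∎

### 5.5 From Pipelines to Tensors

**Lemma 5.** *Let an arithmetic pipeline of size $s$ denote a linear look-ahead-free map. For disjoint intervals $I_1<\dots<I_K$, there is a shared sum of border rank at most $2s$ with $m_j=|I_j|$ and $d(T_j)=d_{I_j}$.*

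*Proof.* The matrix $A(\theta)$ is polynomial in $\theta$. The differential of each $A_{I_j}$ has maximum rank on a nonempty Zariski-open subset of $\mathbb R^r$. Choose $\theta^\circ$ in the intersection of these sets. By (S4), the ranks there are the numbers $d_{I_j}$.

Let $A'(\eta)$ be the derivative of $A$ at $\theta^\circ$ in direction $\eta$, and put
$$F(\eta,x,z)=z^{\mathsf T}A'(\eta)x.$$

Run the pipeline over $\mathbb R[\epsilon_1,\epsilon_2]/(\epsilon_1^2,\epsilon_2^2)$ on the input $(\theta^\circ+\epsilon_1\eta,\ \epsilon_2x)$. Every intermediate value has the form
$$c+\epsilon_1\lambda(\eta)+\epsilon_2\mu(x)+\epsilon_1\epsilon_2\beta(\eta,x),$$
where $c$ is constant, $\lambda$ and $\mu$ are linear, and $\beta$ is bilinear. Inputs and constants have $\beta=0$. Addition and subtraction combine the forms $\beta$ linearly. Multiplication produces
$$c_1\beta_2+c_2\beta_1+\lambda_1\mu_2+\lambda_2\mu_1.$$
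All the forms $\beta$ therefore lie in the span of at most $2s$ products $\lambda(\eta)\mu(x)$. At the decisions, these forms are the entries of $A'(\eta)x$. Thus $F$ has rank at most $2s$.

Regard $F$ as a complex tensor, and set the coordinates of $x$ and $z$ outside the intervals to zero. Multiply $x_{I_j}$ by $\varepsilon^{-j}$ and $z_{I_i}$ by $\varepsilon^{i}$. The terms joining them acquire the factor $\varepsilon^{i-j}$. There are no such terms with $i<j$, because $A(\theta)$ is lower triangular for every $\theta$. The limit as $\varepsilon\to0$ is therefore
$$T=\sum_j z_{I_j}^{\mathsf T}A'_{I_j}(\eta)\,x_{I_j}.$$
It has border rank at most $2s$, and $d(T_j)=d_{I_j}$ by the choice of $\theta^\circ$. ∎

*Proof of Theorem 2.* Lemma 5 and Theorem 3 give $\sum_jd_{I_j}\le(2s)^{3/\omega}$ for every family of disjoint intervals. By Lemma 1,
$$W(f)\le(2s)^{3/\omega}+2n.$$
Theorem 1, (1) and $\omega\le3$ now give $\operatorname{vol}(f)=O(s^{3/\omega}\log s)$.

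For the lower bound, fix $\delta>0$. By Lemma 2, $B_{m,m}$ has an arithmetic pipeline of size $O(m^{\omega+\delta})$ and certified volume at least $m^3$. Hence $V(s)=\Omega(s^{3/(\omega+\delta)})$ for every $\delta>0$. ∎

### 5.6 Prescribing the Horizon

Let $\omega(\alpha,\beta,\kappa)$ be the rectangular matrix multiplication exponent [15]. A product with side lengths $n^\alpha,n^\beta,n^\kappa$ takes $n^{\omega(\alpha,\beta,\kappa)+o(1)}$ arithmetic operations. For integer side lengths, its tensor has asymptotic rank $n^{\omega(\alpha,\beta,\kappa)}$. The exponent is symmetric, convex, continuous and homogeneous of degree one, and is at least the sum of any two of its arguments. Define
$$\Phi(\gamma)=\max\{2\alpha+\kappa:\ \alpha,\kappa\ge0,\ \ \alpha+\kappa\le1,\ \ \omega(\alpha,\alpha,\kappa)\le\gamma\}.$$

**Theorem 4.** *Fix $\gamma\in[1,2]$. Among linear look-ahead-free maps with horizon at most $n$ and an arithmetic pipeline of size at most $n^\gamma$, the largest certified volume is $n^{\Phi(\gamma)+o(1)}$.*

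*Proof.* The point $(\gamma/2,0)$ is feasible, so $\gamma\le\Phi(\gamma)\le2$.

For the upper bound, take disjoint intervals with $\sum_jd_{I_j}\ge1$. Apply Lemma 5 and then Proposition 1. Put $\alpha=\frac12\log_n(ab)$ and $\kappa=\log_nk$. Then $\alpha+\kappa\le1$, and symmetry and convexity give
$$\omega(\alpha,\alpha,\kappa)\le\omega(\log_na,\log_nb,\kappa)\le\gamma+\log_n6.$$
Scaling $(\alpha,\kappa)$ by $\gamma/(\gamma+\log_n6)$ produces a feasible point. Hence $2\alpha+\kappa\le\Phi(\gamma)+2\log_n6$, that is, $abk\le36n^{\Phi(\gamma)}$. Lemma 1, Theorem 1 and (1) give certified volume $O(n^{\Phi(\gamma)}\log^4n)$.

For the lower bound, take a maximiser $(\alpha,\kappa)$ and $0<\delta<1$. Put $m=\lfloor n^{(1-\delta)\alpha}\rfloor$ and $k=\lfloor n^{(1-\delta)\kappa}\rfloor$. For large $n$, the map $B_{m,k}$ has horizon at most $n$ and an arithmetic pipeline of size at most $n^\gamma$. Its certified volume is at least $km^2=\Omega(n^{(1-\delta)\Phi(\gamma)})$. Let $\delta\to0$. ∎

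Two ranges have closed forms.

- For $1\le\gamma\le\omega/2$, we have $\Phi(\gamma)=3\gamma/\omega$. The upper bound follows from (3), and $\alpha=\kappa=\gamma/\omega$ attains it.
- For $1.52\le\gamma\le2$, we have $\Phi(\gamma)=1+\gamma/2$. The upper bound follows from $\alpha+\kappa\le1$ and $2\alpha\le\gamma$. The point $(\gamma/2,1-\gamma/2)$ is feasible because $\omega(1,1,\kappa)=2$ for $\kappa\le0.32$ [22].

## 6 The Boundary of the Result

Theorem 2 assumes arithmetic operations and linear decisions. This section removes those assumptions, and then considers a stricter measure of cost.

**Theorem 5.** *Among look-ahead-free maps denoted by pipelines of size at most $s$, the largest certified volume is:*

1. *$\Theta(s^{3/2})$ for linear maps and scalar pipelines;*
2. *$\Theta(s^2)$ for arbitrary maps and scalar pipelines;*
3. *between $\Omega(s^2/\log^4s)$ and $O(s^2)$ for arbitrary maps and arithmetic pipelines.*

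### 6.1 Comparisons on the Weights

*Proof of Theorem 5(1).* By (S1) and (1), $d_I\le\min(2s,|I|^2)$. Level $\ell$ of $\mathcal D$ has at most $2^\ell$ intervals, each of length at most $2n/2^\ell$. Summing two geometric series gives
$$\sum_{I\in\mathcal D}d_I\le\sum_{\ell\ge0}\min(2^{\ell+1}s,\ 4n^22^{-\ell})=O(n\sqrt s).$$
Lemma 1 and Theorem 1 give volume $O(s+n\sqrt s+n\log2n)=O(s^{3/2})$.

For the lower bound, add a weight $\nu$ to $B_{m,m}$. Let $e_j$ be the indicator of $\nu=j$, and replace the decisions $Gv_j$ by $e_jGv_j$. At most one indicator is nonzero, so
$$e_jGv_j=e_j\,G\Big(\sum_ie_iv_i\Big).$$
The right side computes all the decisions with $O(m^2)$ scalar operations. Each period still has $d_I=m^2$, so the certified volume is at least $m^3$. ∎

Here different periods attain their dimensions at different values of $\nu$. No single point $\theta^\circ$ serves them all, which is where the proof of Lemma 5 would fail.

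### 6.2 Nonlinear Decisions

*Proof of Theorem 5(2) and (3).* For each $t$, run a copy of the pipeline with $x_{t+1},\dots,x_n$ replaced by zero, and keep its decision $y_t$. The result is accepted, denotes the same map, and has size at most $ns+1=O(s^2)$.

For the lower bounds, let $P_\theta$ be the polynomial with coefficient vector $\theta\in\mathbb R^n$. For (2), let $e_t$ indicate that $t$ is the first epoch with $x_t>0$, and put
$$y_t=e_tP_\theta(x_t)=e_tP_\theta\Big(\sum_ie_ix_i\Big).$$
The right side computes all the decisions with $O(n)$ scalar operations. For (3), put $y_t=P_\theta(x_t)$. Fast multipoint evaluation computes these with $O(n\log^2n)$ arithmetic operations [11, Ch. 10].

In both cases, set $x_1,\dots,x_{t-1}$ to zero. The values of $y_t$ at $x_t=1,\dots,n$ then determine $\theta$ by interpolation. By (S1), $w_{\{t\}}\ge n$ for every $t$. Theorem 1 gives certified volume at least $n^2$. ∎

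### 6.3 Counting Arithmetic Operations

A polynomial loss persists when the weights are fixed constants and both pipelines are charged for every arithmetic operation.

**Proposition 2.**

1. *If an arithmetic pipeline of size $s$ computes $x\mapsto Ax$ for a fixed lower triangular $n\times n$ matrix, then an accepted arithmetic pipeline of size $O(n\sqrt s)$ does so too.*
2. *Fix the entries of $G$ to be algebraically independent over $\mathbb Q$. Every accepted arithmetic pipeline for the resulting instance of $B_{m,k}$ has size at least $km^2/2$.*

*Proof.* For (1), cut the horizon into blocks of $h=\lceil\sqrt s\rceil$ epochs, the last possibly shorter. For each block $(t_0,t_1]$ after the first, run a copy of the pipeline with all stream values after $t_0$ replaced by zero. This gives the contribution of the past, with effect at most $t_0$. Add $\sum_{t_0<i\le t}A_{ti}x_i$ directly to obtain $y_t$. The total size is $O(ns/h+nh)$.

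For (2), suppose that $g$ operations have effect in a period $I=(t_0,t_1]$. Set the earlier stream values to zero, so that all values with effect at most $t_0$ become constants. The $g$ operations read at most $2g$ of these constants. They produce the nonconstant decisions $Gv_j$, as polynomials in $x_I$ whose coefficients lie in the ring generated by those constants. Algebraic independence forces $m^2\le2g$. Sum over the $k$ periods. ∎

Using the matrix shapes from Theorems 2 and 4, the worst-case size of an accepted arithmetic rewrite for fixed weights lies between $s^{3/\omega-o(1)}$ and $O(s^{3/2})$. For $s=n^\gamma$ with $1.52\le\gamma\le2$, it is $n^{1+\gamma/2+o(1)}$.

## 7 Discussion

**What opacity costs.** The false positives of an opaque checker include computations whose efficiency no accepted program can match. Fonseca suggests adding algebraic reasoning to accept more clean pipelines. Our lower bounds show that reasoning strong enough to accept the examples above would save a polynomial factor. For nonlinear scalar pipelines, replay at every epoch is already optimal in the worst case, up to a constant.

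**Scope of the model.** Values are exact reals, and the wiring does not depend on the data. In floating point, a cancellation can leave a rounding residue that does depend on the future. The volume upper bounds count data movement. They do not bound the time needed to find or evaluate the summary operations. The volume lower bounds hold however cheaply those operations are evaluated.

**Limitations and open questions.** We have not determined the exponent in $s$ alone for the arithmetic *size* of a linear rewrite. For fixed weights it lies in $[3/\omega,3/2]$, so it is $3/2$ if $\omega=2$. Otherwise, a block described by few parameters might still need many operations, and our upper bound does not exclude this. The volume exponent for arithmetic pipelines that are quadratic in the stream is also left open.

## 8 Conclusion

For linear arithmetic pipelines, the worst-case volume of a rewrite that passes the look-ahead checker has exponent exactly $3/\omega$. Batching a matrix product attains this exponent. Conversely, differentiating a pipeline in its weights and separating its time intervals extracts a matrix multiplication algorithm, which bounds the cost of certifying it.

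## Data and Code Availability

The results are mathematical. No data or code were used.
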